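# Conic Optimization for Quadratic Regression with the Largest Possible Number of Bad Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a state $x\in\mathbb R^n$ from $m$ quadratic equations, $N$ of which carry errors of arbitrary size. The bad equations are located independently of the data, but their values are chosen by an adversary who sees everything. For Gaussian data and $m$ proportional to $n$, existing efficient methods require $m-2N$ to be at least of order $\sqrt{mn}$. We show that $m-2N\ge n+1$ suffices, provided that $m\ge Cn$ and that a guess with a small constant relative error is available. No estimator succeeds when $m-2N\le n-1$, however small that error is, so at most one value of $N$ remains undecided. The method solves a bounded number of penalized semidefinite programs on subsets of the equations selected by a spectral search. It produces a list of bounded size that contains $x$ even if 53% of the equations are bad. For linear equations, no guess is needed and the exact limit $m-2N\ge n$ is attained. The constants are absolute but very large.

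**Keywords:** quadratic regression, semidefinite programming, bad data, list decoding

## 1. Introduction

Quadratic regression asks for a vector $x\in\mathbb R^n$ given the measurements

$$y_r=q_r(x)+\eta_r,\qquad q_r(u)=u^TM_ru+2b_r^Tu,\qquad r=1,\dots,m, \tag{1}$$

where the symmetric matrices $M_r$ and the vectors $b_r$ are known. Power system state estimation, phase retrieval and linear error correction all have this form. When sensors fail or are attacked, $\eta$ is arbitrary on an unknown set of $N$ indices. The basic question is how small the gap $\Delta=m-2N$ between the numbers of good and bad measurements can be.

Molybog, Madani and Lavaei (2020), cited below as MML, approach this question through a semidefinite program (SDP) whose penalty is built from a guess $\hat x$. Their Theorem 13 assumes a Gaussian Jacobian, randomly located errors and adversarial error values. It gives exact recovery when $\Delta\gtrsim\sqrt{mn}$ and a parameter $\alpha$, which measures the quality of $\hat x$, is large. A constant fraction of bad measurements requires $\alpha\gtrsim\sqrt m$ in that theorem.

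The same gap appears in other work on this error model. The $\ell_1$ decoder of Candès and Tao (2005) tolerates a fraction of errors tending to $1/2$ as $m/n\to\infty$ (Wang et al., 2011). For low-rank matrices, Li et al. (2020) and Charisopoulos et al. (2021) obtain local convergence for any fraction below $1/2$. Their bounds need at least order $n/(1-2N/m)^2$ samples, which again means $\Delta\gtrsim\sqrt{mn}$. For linear equations with general designs, Diakonikolas et al. (2021b) use $\tilde O(n^3/(1-2N/m)^2)$ samples. Estimation rates under additional dense noise are studied by Diakonikolas et al. (2026).

List-decodable linear regression passes the fraction $1/2$, even with corrupted covariates (Karmalkar et al., 2019; Raghavendra and Yau, 2020; Ivkov and Kothari, 2022). It can therefore handle small gaps, but its guarantees require $m$ to be a large power of $n$. If the adversary also chooses the locations, the problem is different, and the standard convex methods have guarantees only for smaller fractions (Dwork et al., 2007; Huang et al., 2023). We keep to the error model of Theorem 13 of MML.

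### 1.1 Contributions and Organization

We determine the largest correctable $N$ to within one measurement, and attain it efficiently for every $m\ge Cn$. For a standard Gaussian Jacobian and matrices $M_r$ with a joint density, the results compare as follows.

| Result | Gap | Prior knowledge |
|---|---|---|
| MML, Theorem 13 (SDP) | $\Delta\gtrsim\sqrt{mn}$ | at least $\alpha>1+2N\sqrt m/\Delta$ |
| Proposition 10 (same program) | $\Delta\gtrsim\sqrt{mn}$ | $\alpha\ge1+2N/\Delta$ |
| **Theorem 7** | $\Delta\ge n+1$ | $\alpha\ge C$ |

A fraction $1/2-\epsilon$ of errors thus costs $\max\{Cn,(n+1)/(2\epsilon)\}$ measurements instead of order $n/\epsilon^2$. To our knowledge, this is new even for linear equations.

Section 2 sets up the problem, Section 3 describes the method, and Section 4 states its guarantees. Section 5 shows that the count is optimal and that a single $\ell_1$-penalized program cannot reach it. It also gives evidence that the guess is needed when $n\ll m\ll n^2$.

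We work with exact real numbers and treat solutions of SDPs and eigenvalue problems as exact. Our constants are far too large for practical use.

### 1.2 Notation

On $\mathbb R^m$ we use the normalized inner product $(z,z')=\frac1m\sum_rz_rz_r'$, its norm $|z|_2$, and $|z|_1=\frac1m\sum_r|z_r|\le|z|_2$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $\circ$ is the entrywise product. The ordinary Euclidean and spectral norms are written $\|\cdot\|$. We write $[m]=\{1,\dots,m\}$, $g$ for a standard normal variable, $\varphi$ for its density, and $W_2$ for the quadratic Wasserstein distance. The letters $C,c$ denote positive absolute constants.

## 2. Problem Formulation and Preliminaries

Partition $[m]$ into a bad set $\mathcal B$ of size $N$ and a good set $\mathcal G$. Exact recovery concerns the case $\eta_{\mathcal G}=0$. We call (1) *homogeneous* if all $b_r=0$, and then $x$ is sought up to sign.

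Let $J(u)$ be the $n\times m$ matrix with columns $M_ru+b_r$, and let $\mathcal M(Z)=(\langle M_r,Z\rangle)_{r\le m}$. Then

$$q(u+h)=q(u)+2J(u)^Th+\mathcal M(hh^T).$$

Put $J=J(x)$, $\|h\|_J=|J^Th|_2$ and $\sigma=\min_{\|h\|=1}\|h\|_J$.

The method receives a *curvature bound*, meaning a number $\Lambda$ with $|\mathcal M(hh^T)|_2\le\Lambda\|h\|^2$ for all $h$. The value $\max_r\|M_r\|$ is always admissible. Polarization and the spectral theorem give

$$|\mathcal M(hw^T)|_2\le\Lambda\|h\|\|w\|,\qquad|\mathcal M(Z)|_1\le\Lambda\operatorname{tr}Z\quad(Z\succeq0). \tag{2}$$

**Definition 1** *The state $x$ is $k$-identifiable if any $k$ of the equations $q_r(u)=q_r(x)$ force $u=x$, or $u=\pm x$ in the homogeneous case.*

In the homogeneous case, a fixed $x\neq0$ is almost surely $(n+1)$-identifiable whenever the $M_r$ have a joint density. This is a standard dimension count (compare Balan et al., 2006). Let $p=n(n+1)/2$ and $|S|=n+1$. The tuples $(u,(M_r)_{r\in S})$ with $u\ne\pm x$ and $\langle M_r,uu^T-xx^T\rangle=0$ form a manifold of dimension $n+(n+1)(p-1)<(n+1)p$. Its projection onto the matrices is therefore a null set.

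## 3. Conic Optimization Methods

### 3.1 Penalized Semidefinite Programming

For the homogeneous problem with $n\ge2$ and $\hat x\ne0$, MML take $M\succeq0$ with kernel spanned by $\hat x$ and solve

$$\underset{W\succeq0}{\text{minimize}}\quad\langle M,W\rangle+\mu\sum_{r=1}^m|\langle M_r,W\rangle-y_r|. \tag{3}$$

Their parameter is $\alpha=\kappa/(2\|Mx\|\max_r\|M_r\|)$, where $\kappa$ is the smallest positive eigenvalue of $M$.

**Lemma 2** *Let $\eta_{\mathcal G}=0$ and $\gamma>0$. Suppose that $|(J^Th)_{\mathcal G}|_1-|(J^Th)_{\mathcal B}|_1\ge\gamma\|h\|$ for all $h$. If $\|Mx\|/\gamma<\mu m<\kappa/\Lambda$, then $xx^T$ is the unique solution of (3).*

For the general problem and a subset $I\subseteq[m]$, we use the penalty of Madani et al. (2020):

$$\underset{U\succeq uu^T}{\text{minimize}}\quad\Lambda(\operatorname{tr}U-2\hat x^Tu)+\frac1m\sum_{r\in I}|\langle M_r,U\rangle+2b_r^Tu-y_r|. \tag{4}$$

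This is an SDP by the Schur complement. It has a minimizer, since it is coercive for $\Lambda>0$ and reduces to a linear program for $\Lambda=0$. Let $u(I)$ be the vector part of any minimizer.

**Lemma 3** *Let $\sigma>0$ and $\Lambda\|\hat x-x\|_J\le\sigma^2/50$. Suppose that $I$ is the disjoint union of $I_0$ and $I_1$, and that $|t_{I_0}|_1-|t_{I_1}|_1\ge|t|_2/25$ for all $t\in\operatorname{range}J^T$. Then $\|u(I)-x\|_J\le50|\eta_{I_0}|_1$.*

Both lemmas are proved in Appendix A. They are conic versions of the familiar argument from sharpness and weak convexity (Li et al., 2020; Charisopoulos et al., 2021).

### 3.2 Spectral Selection of Measurements

Near $N=m/2$, the adversary can cancel the first-order information on which (3) and (4) rely. Our main observation is that it cannot also cancel the second-order information. For $s\in\{-1,0,1\}$, define

$$\psi(s,a)=s^2(a^2-1)+\tfrac56sa,$$

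$$f_+(a)=\max_s\psi(s,a)=(a^2-1+\tfrac56|a|)_+,\qquad f_-(a)=-\min_s\psi(s,a)=(1-a^2+\tfrac56|a|)_+.$$

The maximum is attained at $s=\operatorname{sign}a$ if $|a|>2/3$, and at $s=0$ otherwise. The function $f_-$ is positive exactly for $|a|<3/2$. Integration gives

$$\mathbb Ef_+(g)=3\varphi(\tfrac23)=0.95834\ldots,\qquad\mathbb Ef_-(g)=\tfrac43\varphi(\tfrac32)+\tfrac53\varphi(0)=0.83759\ldots,$$

and hence

$$0.47\,\mathbb Ef_+(g)-0.53\,\mathbb Ef_-(g)>0.0064. \tag{5}$$

We will assign the labels $s$ so that a good measurement contributes about $f_+$, while a bad one contributes at least $-f_-$. By (5), a good minority of 47% then prevails.

**Algorithm 1 (spectral search).** The input is a subspace $\mathcal H\subseteq\mathbb R^m$ with orthogonal projector $\Pi$, a vector $z$ and a scale $R>0$. Set $K=10^6$, $\ell_j=20R(1-1/K)^j$ and $\mathcal P_0=\{0\}$. For $j=0,\dots,17K-1$ and each $p\in\mathcal P_j$:

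1. Set $s_r=\operatorname{sign}(z_r-p_r)$ if $|z_r-p_r|>2\ell_j/3$, and $s_r=0$ otherwise.
2. Form the self-adjoint operator $Tv=\Pi(s\circ s\circ v)-|s|_2^2\,v$ on $\mathcal H$. Let $V$ be spanned by $\Pi s$ and eigenvectors for the $K$ largest eigenvalues of $T$. If $\dim\mathcal H\le K$, let $V=\mathcal H$.
3. Take a $\frac1{10K}$-net of the unit ball of $V$ that contains $0$. Add $p+\ell_jw$ to $\mathcal P_{j+1}$ for each $w$ in the net.

The output is $\mathcal P_{17K}$.

The nets can be fixed in advance in orthonormal coordinates, with at most $(30K)^{K+1}$ points each. The size of the output is therefore bounded by an absolute constant.

First and second moments over slices of the response go back to Li (1991) and Cook and Weisberg (1991). Repeated spectral steps on residuals are used for mixtures of regressions by Li and Liang (2018) and Chen et al. (2020). Exhaustive search in a leading eigenspace under arbitrary labels appears in Diakonikolas et al. (2021a).

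**Definition 4** *Let $|\mathcal B|=\lfloor0.53m\rfloor$. A subspace $\mathcal H\subseteq\mathbb R^m$ is $\varepsilon$-regular if $m\ge1/\varepsilon$ and, for every $t\in\mathcal H$ with $|t|_2=1$, the empirical laws of $(t_r)_{r\in\mathcal G}$ and $(t_r)_{r\in\mathcal B}$ are both within $W_2$-distance $\varepsilon$ of $\mathcal N(0,1)$.*

**Lemma 5** *Let $\mathcal H$ be $10^{-11}$-regular. If $t\in\mathcal H$ satisfies $|t|_2\le20R$ and $|(z-t)_{\mathcal G}|_2\le8\cdot10^{-11}R$, then Algorithm 1 outputs some $p$ with $|p-t|_2\le10^{-6}R$.*

**Proof** See Appendix B. ∎

The search gains only a constant factor in accuracy. We show that, after one preliminary SDP, this is enough to expose many bad measurements, whatever their magnitudes. A second SDP on the remaining measurements is then exact.

**Algorithm 2.** The input is the data of (1), a guess $\hat x$ and a curvature bound $\Lambda$.

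1. Initialize the list $\mathcal L$ with $\hat x$ and $u([m])$.
2. For each of these two points $u_0$, put $z=y-q(u_0)$ and let $R$ be the $\lfloor0.4m\rfloor$-th largest $|z_r|$. If $R>0$, run Algorithm 1 with $\mathcal H=\operatorname{range}J(u_0)^T$.
3. For each resulting $p$, let $D$ index the $\lfloor0.3m\rfloor$ largest values of $|z_r-p_r|$, and add $u([m]\setminus D)$ to $\mathcal L$.
4. Return $\mathcal L$ and a member $\bar u$ that satisfies the most equations $q_r(\bar u)=y_r$.

Ties are broken arbitrarily. The algorithm solves a bounded number of SDPs and eigenvalue problems, and it does not need to know $N$.

## 4. Main Results

### 4.1 Deterministic Bound

**Theorem 6** *Let $\varepsilon=10^{-12}$ and $|\mathcal B|=\lfloor0.53m\rfloor$. Suppose that $\sigma>0$, that $\operatorname{range}J^T$ is $\varepsilon$-regular, and that $\Lambda\|\hat x-x\|_J\le\varepsilon\sigma^2$. Then, for every $\eta\in\mathbb R^m$, some $u\in\mathcal L$ satisfies*

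$$\|u-x\|_J\le|\eta_{\mathcal G}|_2/\varepsilon.$$

*In particular, $x\in\mathcal L$ if $\eta_{\mathcal G}=0$.*

**Proof** See Appendix B. ∎

### 4.2 Stochastic Bound

**Theorem 7** *Let $m\ge Cn$, and let the columns of $J$ be independent $\mathcal N(0,\Sigma)$ vectors with an unknown $\Sigma\succ0$. Let $\mathcal B$ be independent of $J$, with $N\le0.53m$. With probability at least $1-e^{-cm}$, the following statements hold simultaneously for all $\eta$ and all $\hat x$ with*

$$\Lambda\|\Sigma^{1/2}(\hat x-x)\|\le c\,\lambda_{\min}(\Sigma). \tag{6}$$

*(a) Some $u\in\mathcal L$ satisfies $\|\Sigma^{1/2}(u-x)\|\le C|\eta_{\mathcal G}|_2$.*

*(b) If $\eta_{\mathcal G}=0$, the state is $k$-identifiable and $2N\le m-k$, then $\bar u=x$, up to sign in the homogeneous case.*

*(c) Suppose that the problem is homogeneous, $\Sigma=I$, $\Lambda=\max_r\|M_r\|$ and $\eta_{\mathcal G}=0$. Run Algorithm 2 from each guess $\sqrt{y_r/q_r(\hat x)}\,\hat x$ with $y_rq_r(\hat x)>0$, and merge the lists. Then (a) and (b) hold up to sign with (6) replaced by $\alpha\ge C$.*

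**Proof** Enlarge $\mathcal B$ to size $\lfloor0.53m\rfloor$ by a fixed rule, which cannot increase $|\eta_{\mathcal G}|_2$. On the event of Lemma 8 below, $\sigma^2\ge\lambda_{\min}(\Sigma)/4$. Thus (6) with $c\le10^{-12}/8$ allows us to apply Theorem 6, and (a) follows.

In (b), the list contains $x$, so $\bar u$ satisfies at least $m-N$ equations. At least $m-2N\ge k$ of them are error-free, and identifiability applies. Part (c) is proved in Appendix C. ∎

**Lemma 8** *Let $J$ be as in Theorem 7, let $m\ge Cn$, and fix $\mathcal B$ of size $\lfloor0.53m\rfloor$. With probability at least $1-e^{-cm}$, the range of $J^T$ is $10^{-12}$-regular and $\frac12\|\Sigma^{1/2}h\|\le\|h\|_J\le2\|\Sigma^{1/2}h\|$ for all $h$.*

Sharper uniform Wasserstein bounds are due to Bartl and Mendelson (2022). Appendix C contains a short proof of this version and the proofs of the next two statements.

**Corollary 9** *Fix $x\ne0$ and $\hat x$. Let $m\ge Cn$, let $\mathcal B$ be independent of the coefficients, and let the coefficients be independent across $r$. In each case below, with probability at least $1-e^{-cm}$, a bounded number of SDPs and eigenvalue problems recover $x$ for every $\eta$ supported in $\mathcal B$.*

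1. *Linear regression: $M_r=0$, $b_r\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $2N\le m-n$. No guess is needed.*
2. *Gaussian quadratic regression: $b_r=0$, $M_r=(X_r+X_r^T)/2$ with $X_r$ standard Gaussian, $2N\le m-n-1$, and $\|\hat x-x\|\le c\|x\|$. No guess is needed if $m\ge Cn^2$.*
3. *Real phase retrieval: $q_r(u)=(a_r^Tu)^2$ with $a_r\sim\mathcal N(0,I)$, $2N\le m-n-1$, and $\|\hat x-x\|\le c\|x\|$.*

For larger gaps, the original program already works under a weaker assumption than was shown in MML, with moderate constants.

**Proposition 10** *Let the problem be homogeneous, $J$ standard Gaussian and $\mathcal B$ independent of $J$. Let $\delta\in(0,1)$ and $\Delta\ge7\sqrt{mn}+5\sqrt{m\log(1/\delta)}$. With probability at least $1-\delta$, whenever $\alpha\ge1+2N/\Delta$ there is a $\mu$ such that $xx^T$ is the unique solution of (3) for every $\eta$ supported in $\mathcal B$.*

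This contains the SDP part of Theorem 13 of MML. In their notation, the denominator of the threshold is positive only if $\Delta>\tau_\delta\sqrt m$, where $\tau_\delta\ge13\sqrt{n+\log(1/\delta)}$. Moreover, $a\le(m-N)^{1/4}\le c$ and $b\ge N^{1/4}$, so their threshold is at least $1+2N/(\sqrt{m-N}-\sqrt N)\ge1+2N\sqrt m/\Delta$.

## 5. Limits of Recovery

The three statements of this section are proved in Appendix D. The first adapts the Singleton bound of coding theory to random error locations.

**Proposition 11** *Fix any coefficients in (1), and let $2N\ge m-n+1$. Let $x$ be uniform in a ball of any positive radius, and let $\mathcal B$ be an independent uniform $N$-subset. There is a randomized choice of $\eta$ supported in $\mathcal B$ for which every estimator returns $\pm x$ with probability at most $1/2$.*

The ball may be centered at $\hat x$. Thus the count in case 1 of Corollary 9 is exactly optimal, and cases 2 and 3 leave only $2N=m-n$ undecided.

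Next, the gap $\sqrt{mn}$ is a true limitation of (3). Related upper bounds for linear $\ell_1$ recovery appear in Stojnic (2013).

**Proposition 12** *Let the problem be homogeneous, $J$ standard Gaussian and $\mathcal B$ independent of $J$. Let $m\ge4n$ and $0\le\Delta\le\sqrt{mn}/4$. With probability tending to one as $n\to\infty$, for every $M$ there is an $\eta$ supported in $\mathcal B$ such that $xx^T$ solves (3) for no $\mu>0$.*

Finally, consider case 2 of Corollary 9 without a guess. Under $P$, let $x$ be uniform on the unit sphere and $y_r=s_rq_r(x)$, with independent signs $s_r$ of mean $2n/m$. Under $Q$, let the $y_r$ be independent standard normal variables, independent of the matrices. If $m=o(n^2)$, then $\Delta=\sum_rs_r\ge n+1$ with $P$-probability tending to one.

**Proposition 13** *Suppose that $d\ge1$, $n=o(m)$ and $d(m+d)=o(n^2)$. Then $|\mathbb E_Pf-\mathbb E_Qf|=o(\sqrt{\operatorname{Var}_Qf})$, uniformly over polynomials $f$ of degree at most $d$ in the data.*

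In the low-degree framework (Kunisky et al., 2019), this is evidence that efficient recovery at such gaps needs a guess. It is not a lower bound against all algorithms. Arpino and Venkataramanan (2023) find the analogous obstruction for sparse mixed regression.

## 6. Conclusion

With a Gaussian Jacobian, $m\ge Cn$ and a guess of constant accuracy, a bounded number of conic programs correct as many randomly located adversarial errors as any estimator can, up to one measurement. The result rests on inequality (5), which allows list recovery beyond one half. Obtaining practical constants, and treating structured Jacobians such as those of power networks, remain open.

## Appendix A.

Let $I$ be the disjoint union of $I_0$ and $I_1$, let $t=J^Th$, and let $Z\succeq0$. The triangle inequality and (2) give

$$|(2t+\mathcal M(Z)-\eta)_I|_1-|\eta_I|_1\ge2|t_{I_0}|_1-2|t_{I_1}|_1-\Lambda\operatorname{tr}Z-2|\eta_{I_0}|_1. \tag{7}$$

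**Proof of Lemma 2** Since $\gamma>0$, we have $x\ne0$ and $\gamma\|x\|\le|J^Tx|_1\le\Lambda\|x\|^2$. If $\hat x^Tx=0$, then $\|Mx\|\ge\kappa\|x\|\ge\kappa\gamma/\Lambda$, contrary to the hypothesis. We may therefore define $Q=I-x\hat x^T/(\hat x^Tx)$.

For $W\succeq0$, put $Z=QWQ^T$. Then $Z\succeq0$ and $Z\hat x=0$, so $\langle M,Z\rangle\ge\kappa\operatorname{tr}Z$. Expanding $Z$ shows that $W=xx^T+xh^T+hx^T+Z$ for some $h$. By (7), the objective at $W$ exceeds that at $xx^T$ by at least

$$2(\mu m\gamma-\|Mx\|)\|h\|+(\kappa-\mu m\Lambda)\operatorname{tr}Z.$$

This is positive unless $W=xx^T$. ∎

**Proof of Lemma 3** For a minimizer $(u,U)$, put $h=u-x$ and $Z=U-uu^T+hh^T\succeq0$. The residual vector in (4) is $2J^Th+\mathcal M(Z)-\eta$. Relative to $(x,xx^T)$, the penalty increases by

$$\Lambda\operatorname{tr}Z+2\Lambda(x-\hat x)^Th\ge\Lambda\operatorname{tr}Z-\|h\|_J/25.$$

Adding (7) and using optimality gives $0\ge\|h\|_J/25-2|\eta_{I_0}|_1$. ∎

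## Appendix B.

We record two consequences of Definition 4, for $\varepsilon\le10^{-11}$. First, suppose that $|f(a)-f(a')|\le(1+|a|+|a'|)|a-a'|$ and $|\mathbb Ef(g)|\le1$. For a unit vector $t$ in an $\varepsilon$-regular subspace,

$$\Big|\frac1m\sum_{\mathcal G}f(t_r)-0.47\,\mathbb Ef(g)\Big|\le5\varepsilon,\qquad\Big|\frac1m\sum_{\mathcal B}f(t_r)-0.53\,\mathbb Ef(g)\Big|\le5\varepsilon. \tag{8}$$

Indeed, Cauchy–Schwarz in an optimal coupling contributes at most $4\varepsilon$, and rounding contributes at most $1/m\le\varepsilon$.

Second, both sets have at least $0.47m$ elements. Changing a vector by $\xi$ in $|\cdot|_2$ therefore moves each of its two empirical laws by at most $1.5\xi$ in $W_2$.

**Proof of Lemma 5** We have $8\cdot10^{-7}R\le\ell_{17K}\le10^{-6}R$. It suffices to prove by induction that some $p\in\mathcal P_j$ satisfies $|t-p|_2\le\ell_j$. This holds for $j=0$. Since $p$ also belongs to $\mathcal P_{j+1}$, in the inductive step we may assume $\ell_{j+1}<|t-p|_2\le\ell_j$. Put

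$$v=\frac{t-p}{|t-p|_2},\qquad\zeta=\frac{z-p}{\ell_j}.$$

Then $|(\zeta-v)_{\mathcal G}|_2\le\beta:=10^{-4}+10^{-6}$.

*Step 1: the labels detect $v$.* The label $s_r$ maximizes $\psi(\cdot,\zeta_r)$. The functions $\psi(s,\cdot)$ and $f_\pm$ all satisfy the increment bound preceding (8). Hence

$$\psi(s_r,v_r)\ge f_+(v_r)-2(1+|v_r|+|\zeta_r|)\,|\zeta_r-v_r|.$$

Use this on $\mathcal G$, and use $\psi(s_r,v_r)\ge-f_-(v_r)$ on $\mathcal B$. By Cauchy–Schwarz, (5) and (8),

$$(v,Tv)+\tfrac56(s,v)=\frac1m\sum_r\psi(s_r,v_r)\ge0.0064-10^{-10}-2\beta(3+\beta)>0.005. \tag{9}$$

*Step 2: $T$ has few large eigenvalues, whatever the labels.* Suppose that $\dim\mathcal H>K$. Let $t^1,\dots,t^K$ be the leading orthonormal eigenvectors, and set $w_r=\frac1K\sum_i(t^i_r)^2$. Then $|\sqrt w|_2=1$.

Take $\xi\sim\mathcal N(0,I_K)$ and $t'=K^{-1/2}\sum_i\xi_it^i$. Since $t'_r\sim\mathcal N(0,w_r)$, regularity gives

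$$\sqrt{2/\pi}\,|\sqrt w|_1=\mathbb E|t'|_1\ge\big(\sqrt{2/\pi}-10^{-11}\big)\,\mathbb E\|\xi\|/\sqrt K.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|\xi\|\le1$, so $\mathbb E\|\xi\|\ge\sqrt{K-1}$. It follows that $|\sqrt w|_1\ge1-2/K$ and $|\sqrt w-1|_2^2\le4/K$. Consequently,

$$|w-1|_1\le|\sqrt w-1|_2\,|\sqrt w+1|_2\le0.004.$$

The vector $w-1$ has mean zero and $s_r^2\in\{0,1\}$, so

$$\lambda_K(T)\le\frac1K\sum_i(t^i,Tt^i)=(s\circ s,w-1)\le0.002.$$

*Step 3: progress.* Let $\Pi_V$ project onto $V$, and put $a=|\Pi_Vv|_2\le1$. Since $T\preceq I$, Step 2 gives $(v,Tv)\le0.002+a^2$. This also holds if $V=\mathcal H$. Since $\Pi s\in V$, we have $(s,v)\le a$. Now (9) yields $a\ge0.0015$.

The net has a point within $10^{-7}$ of $\Pi_V(t-p)/\ell_j$. The corresponding member of $\mathcal P_{j+1}$ lies within

$$\ell_j\big(\sqrt{1-a^2}+10^{-7}\big)\le\ell_j(1-10^{-6})=\ell_{j+1}$$

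of $t$. ∎

**Proof of Theorem 6** We have $\mathbb E|g|=0.79788\ldots$ and $\mathbb E(|g|-\frac12)_+=0.39559\ldots$. Apply (8) and the bound $|a|\le(|a|-\frac12)_++\frac12$. For every unit $t\in\operatorname{range}J^T$ and every $S\subseteq\mathcal B$,

$$|t|_1\ge0.7978,\qquad|t_{\mathcal G}|_1\ge0.3749,\qquad|t_S|_1\le0.2097+\frac{|S|}{2m}. \tag{10}$$

Let $A\subseteq\mathcal B$ index the $\lfloor0.3m\rfloor$ largest values of $|\eta_r|$ on $\mathcal B$. Put $\tau=\min_A|\eta_r|$ and $\omega=|\eta_{\mathcal G}|_2$.

*Step 1: the first SDP reaches the scale $\tau$.* Take $I_1=A$ and $I_0=[m]\setminus A$. By (10), the margin in Lemma 3 is at least $0.7978-2(0.3597)>1/25$. Hence $\|u([m])-x\|_J\le50(\omega+\tau)$.

Let $u_0$ be whichever of $\hat x$ and $u([m])$ is closer to $x$ in $\|\cdot\|_J$. Put $h=x-u_0$ and $\delta=\|h\|_J$. Then $\Lambda\delta\le\varepsilon\sigma^2$ and $\delta\le50(\omega+\tau)$. If $\delta\le\omega/\varepsilon$, we are done because $u_0\in\mathcal L$. Otherwise $\omega<\varepsilon\delta$, and so $0<\delta\le100\tau$.

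*Step 2: linearization.* By (2), every $w\in\mathbb R^n$ satisfies

$$|J(u_0)^Tw-J^Tw|_2\le\Lambda\|h\|\|w\|\le\varepsilon\|w\|_J.$$

Each unit vector of $\mathcal H=\operatorname{range}J(u_0)^T$ is thus within $2\varepsilon$ of a unit vector of $\operatorname{range}J^T$. It follows that $\mathcal H$ is $4\varepsilon$-regular.

Put $t=2J(u_0)^Th$ and $\ell=|t|_2$. Then $\delta\le\ell\le2.1\delta\le210\tau$, and

$$z=t+\eta_{\mathcal B}+e,\qquad e=\mathcal M(hh^T)+\eta_{\mathcal G},\qquad|e|_2\le2\varepsilon\ell.$$

*Step 3: the scale $R$.* By regularity, the fraction of good indices with $|t_r|<\ell/10$ is at most $\mathbb P(|g|<0.11)+10^4(4\varepsilon)^2<0.09$. More than $0.42m$ good indices therefore have $|t_r|\ge\ell/10$. At most $(40\varepsilon)^2m$ indices have $|e_r|>\ell/20$. Hence $R\ge\ell/20$.

In the other direction, $|t+e|_2\le5\ell/4$, so at most $m/16$ indices have $|t_r+e_r|>5\ell$. Outside these indices and $A$, we have $|z_r|\le\tau+5\ell$. Since $0.3m+m/16<\lfloor0.4m\rfloor$, we get $R\le\tau+5\ell\le1051\tau$.

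Lemma 5 applies because $\ell\le20R$ and $|e|_2\le40\varepsilon R$. It supplies a point $p$ with

$$z-p=\eta_{\mathcal B}+e',\qquad|e'|_2\le10^{-6}R+2\varepsilon\ell\le\tau/200.$$

*Step 4: the deleted measurements are almost all bad.* The set $X=\{r:|e'_r|\ge\tau/2\}$ has at most $10^{-4}m$ elements. We have $|z_r-p_r|>\tau/2$ on $A\setminus X$, and $|z_r-p_r|<\tau/2$ on $\mathcal G\setminus X$. So either $D\cap\mathcal G\subseteq X$ or $A\setminus X\subseteq D$. Since $|D|=|A|$, both cases give $|D\cap\mathcal G|\le10^{-4}m$. In particular, $|\mathcal B\setminus D|\le0.2302m$.

For a unit $v\in\operatorname{range}J^T$, Cauchy–Schwarz gives $|v_{D\cap\mathcal G}|_1\le0.01$. By (10),

$$|v_{\mathcal G\setminus D}|_1-|v_{\mathcal B\setminus D}|_1\ge0.3749-0.01-0.2097-0.1151>1/25.$$

Lemma 3 now yields $\|u([m]\setminus D)-x\|_J\le50\omega$. ∎

## Appendix C.

We use the following standard facts (Vershynin, 2018; Bobkov and Ledoux, 2019).

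- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.
- For $m\ge n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.
- The expected $W_2$-distance between $\mathcal N(0,1)$ and the empirical law of $k$ independent samples from it tends to zero as $k\to\infty$.

**Proof of Lemma 8** A change of variables reduces the claim to $\Sigma=I$. Let $\delta=10^{-13}$. For large $C$, the singular values of $J/\sqrt m$ lie in $[1-\delta,1+\delta]$ except with probability $2e^{-\delta^2m/8}$.

Fix a unit $h'$ and $S\in\{\mathcal G,\mathcal B\}$. The distance from the empirical law of $J^Th'$ on $S$ to $\mathcal N(0,1)$ is $|S|^{-1/2}$-Lipschitz in these Gaussian entries. Its mean is at most $\delta$ for large $C$. It therefore exceeds $2\delta$ with probability at most $e^{-\delta^2|S|/2}$. Take a union bound over both sets $S$ and a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. For large $C$, the total failure probability is at most $e^{-cm}$.

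On the remaining event, every unit vector in $\operatorname{range}J^T$ is within $3\delta$ of $J^Th'$ for some net point $h'$. Its two empirical laws are then within $2\delta+4.5\delta<10^{-12}$ of $\mathcal N(0,1)$. ∎

**Proof of Theorem 7(c)** Work on the event of Lemma 8, with the enlarged bad set. Let $x_0$ be the projection of $x$ onto the line of $\hat x$, and put $\delta=\|x-x_0\|$. Then $\delta\le\|Mx\|/\kappa=1/(2\alpha\Lambda)$. Since $q(x)=J^Tx$, we have $\|x\|/2\le|q(x)|_2\le\Lambda\|x\|^2$, and so $\delta\le\|x\|/\alpha$. For $\alpha\ge60$, the expansion of $q$ and (10) give

$$|q(x_0)-q(x)|_1\le4\delta+\Lambda\delta^2\le5\delta,\qquad|q(x)_{\mathcal G}|_1\ge\|x\|/6.$$

By averaging, some $r\in\mathcal G$ with $y_r\ne0$ satisfies $|q_r(x_0)/y_r-1|\le30\delta/\|x\|\le1/2$. The corresponding guess equals $\pm\sqrt{y_r/q_r(x_0)}\,x_0$. Since $|(1+s)^{-1/2}-1|\le|s|$ for $|s|\le1/2$, it lies within $31\delta$ of $\pm x$. Finally, $31\Lambda\delta\le16/\alpha$, so this guess satisfies (6) for $x$ or $-x$ once $\alpha\ge C$. Both signs give the same data and the same range of $J^T$. ∎

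**Proof of Corollary 9** In case 1, take $\Lambda=0$. Any $n$ of the $b_r$ are almost surely linearly independent, so Theorem 7(b) applies with $k=n$.

In case 2, $\Sigma=(\|x\|^2I+xx^T)/2$. Chevet's inequality gives

$$\mathbb E\sup_{\|h\|=1}\|\mathcal M(hh^T)\|\le\sqrt m+\mathbb E\lambda_{\max}(M_1)\le\sqrt m+2\sqrt n.$$

The supremum is 1-Lipschitz in the $X_r$. Hence $\Lambda=2$ is admissible except with probability $e^{-m/8}$ when $m\ge16n$. Condition (6) then follows from $\|\hat x-x\|\le c\|x\|$ with a smaller $c$, and Section 2 gives $k=n+1$.

If $m\ge Cn^2$, regard $xx^T$ as the unknown of a linear Gaussian model of dimension $n(n+1)/2$. Theorem 7(a) with $\Lambda=0$ gives a list containing it. Keep the members of the form $uu^T$ and select among them as in (b).

In case 3, put $y_r'=\operatorname{sign}(a_r^T\hat x)\sqrt{|y_r|}$. This equals $a_r^Tx$ outside $\mathcal B\cup E$, where $E$ is the set on which $a_r^T\hat x$ and $a_r^Tx$ differ in sign. Let $e^{-c_0m}$ be the failure probability in Theorem 7. Choose a constant $\theta\in(0,0.03]$ so that at most $e^{c_0m/2}$ subsets of $[m]$ have size at most $\theta m$. By a union bound, Theorem 7(a) for the linear model holds with the bad set $\mathcal B\cup E'$ for all such subsets $E'$ at once.

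Each index lies in $E$ independently with probability $\angle(\hat x,x)/\pi$, which is at most $\theta/2$ for small $c$. Thus $|E|\le\theta m$ except with probability $e^{-\theta m/6}$, and the list computed from $y'$ contains $x$. Select from it using the original equations.

It remains to check $(n+1)$-identifiability. Let $A$ have $n+1$ of the $a_r^T$ as rows, and put $w=Ax$. Almost surely, $A$ is injective and $w$ has no zero entry. A solution $u\neq\pm x$ would give $s\circ w\in\operatorname{range}A$ for a nonconstant sign vector $s$. Given $w$, this range is spanned by $w$ and $n-1$ independent Gaussian vectors in $\mathbb R^{n+1}$. It almost surely contains none of these finitely many vectors $s\circ w$. ∎

**Proof of Proposition 10** For a unit $h$, the quantity $|(J^Th)_{\mathcal G}|_1-|(J^Th)_{\mathcal B}|_1$ has mean $\sqrt{2/\pi}\,\Delta/m$. Let $\gamma$ be its infimum over the sphere. Symmetrization and the contraction principle give $\mathbb E\gamma\ge\sqrt{2/\pi}\,\Delta/m-2\sqrt{n/m}$. Moreover, $\gamma$ is $m^{-1/2}$-Lipschitz in $J$. With probability at least $1-\delta$,

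$$\gamma\ge\sqrt{\frac2\pi}\frac\Delta m-2\sqrt{\frac nm}-\sqrt{\frac{2\log(1/\delta)}m}>\frac\Delta{2m}.$$

If $\alpha\ge1+2N/\Delta=m/\Delta$, the interval in Lemma 2 with $\Lambda=\max_r\|M_r\|$ is nonempty. ∎

## Appendix D.

**Proof of Proposition 11** Let $(\mathcal B,\mathcal B')$ be uniform among pairs of $N$-sets whose union has size $\min(2N,m)$, independently of $x$. The complement $S$ of the union has at most $n-1$ elements. Put $F=(q_r)_{r\in S}$, and draw a conditionally independent copy $x'$ of $x$ given $(\mathcal B,\mathcal B',F(x))$.

Set $y_r=q_r(x)$ outside $\mathcal B$, $y_r=q_r(x')$ outside $\mathcal B'$, and $y_r=0$ on $\mathcal B\cap\mathcal B'$. These rules agree on $S$. Exchanging $(x,\mathcal B)$ with $(x',\mathcal B')$ preserves both $y$ and the joint law. An estimator therefore returns $\pm x$ and $\pm x'$ with equal probability, and it suffices to show that $\mathbb P(x'=\pm x)=0$.

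Write $x'=\Psi(S,F(x),\xi)$ with $\Psi$ measurable and $\xi$ an independent random variable. For fixed $S$, $\xi$ and sign, $F$ is injective on the set where $\Psi(S,F(x),\xi)=\pm x$. Outside a null algebraic set, the polynomial map $F$ has constant rank less than $n$. By the constant rank theorem and Fubini's theorem, every measurable set on which $F$ is injective is null. ∎

**Proof of Proposition 12** Let $a\in\mathbb R^m$ be the first row of $J$, and let $J'$ consist of the other rows. Set $s_r=\operatorname{sign}a_r$ on $\mathcal B$ and $s_r=-\operatorname{sign}a_r$ on $\mathcal G$. Take $h=(1,J's/\|J's\|)$ and $t=J^Th$.

Given $a$, the vector $J's$ is independent of $J'(I-ss^T/m)$. Adding and subtracting an independent Gaussian component along $s$ gives

$$t=a+\xi+\theta s,\qquad\theta=\theta_0+O_{\mathbb P}(m^{-1/2}),\qquad\theta_0=\sqrt{n/m}\le\tfrac12,$$

where $\xi\sim\mathcal N(0,I_m)$ is independent of $a$.

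The function $H(\theta)=\mathbb E\big||a_1|+\xi_1+\theta\big|$ has $H(0)=2/\sqrt\pi$, $H'(0)=1/2$ and $0\le H''\le0.8$. Replacing $\theta$ by $\theta_0$ and applying Chebyshev's inequality, we obtain

$$\sum_{\mathcal B}|t_r|-\sum_{\mathcal G}|t_r|=NH(\theta_0)-(m-N)H(-\theta_0)+O_{\mathbb P}(\sqrt m).$$

The main term is at least $m\theta_0/2-0.4m\theta_0^2-2\Delta/\sqrt\pi\ge0.01\sqrt{mn}$. The left side is therefore positive with probability tending to one.

On that event, given $M$, change the signs of $h$ and $t$ if necessary so that $h^TMx\le0$, and take $\eta=t_{\mathcal B}$. Along $W=(x+\lambda h)(x+\lambda h)^T$, the objective of (3) has right derivative

$$2h^TMx-2\mu\Big(\sum_{\mathcal B}|t_r|-\sum_{\mathcal G}|t_r|\Big)<0$$

at $\lambda=0$. ∎

**Proof of Proposition 13** Put $\beta=2n/m$, and let $\rho=(x^Tx')^2$ for an independent copy $x'$ of $x$. The supremum of $|\mathbb E_Pf-\mathbb E_Qf|^2/\operatorname{Var}_Qf$ is the sum of the squared $P$-means of the nonconstant orthonormal Hermite polynomials of degree at most $d$.

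Use orthonormal coordinates on symmetric matrices, and put $X=xx^T$. For one measurement and a multi-index $\nu$,

$$\mathbb E_P[H_\nu(M_r)H_k(y_r)\mid x]=\mathbf 1_{|\nu|=k}\,\mathbb E[s_r^k]\sqrt{k!/\nu!}\;X^\nu.$$

Multiplying by the same expression for $x'$ and summing over $|\nu|=k$ gives $(\mathbb Es_r^k)^2\rho^k$. The required sum is thus at most the expectation of the terms of degrees $1,\dots,d$ in the series

$$\Big(\frac{1+\beta^2\rho}{1-\rho^2}\Big)^m=\sum_{i,j\ge0}\binom mi\binom{m+j-1}j\beta^{2i}\rho^{i+2j}.$$

For $k=i+2j\le d$, we have $\mathbb E\rho^k\le(2k-1)!!/n^k\le2^kk!/n^k$ and $k!/(i!\,j!)\le2^kd^j$. The sum is therefore at most

$$\sum_{(i,j)\ne(0,0)}\Big(\frac{16n}m\Big)^i\Big(\frac{16d(m+d)}{n^2}\Big)^j=o(1).\qquad∎$$

## References

G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*, 2023.

R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20, 2006.

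D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. arXiv preprint, 2022.

S. Bobkov and M. Ledoux. *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances*. Memoirs of the AMS, 2019.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51, 2005.

V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Foundations of Computational Mathematics*, 21, 2021.

S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.

R. D. Cook and S. Weisberg. Comment on "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association*, 86, 1991.

I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

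I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021a.

I. Diakonikolas, J. Park and C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021b.

C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

G. Huang, S. Li and H. Xu. Robust outlier bound condition to phase retrieval with adversarial sparse outliers. arXiv:2311.13219, 2023.

M. Ivkov and P. Kothari. List-decodable covariance estimation. *STOC*, 2022.

S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

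X. Li, Z. Zhu, A. M.-C. So and R. Vidal. Nonconvex robust low-rank matrix recovery. *SIAM Journal on Optimization*, 30, 2020.

Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

R. Madani, M. Kheirandishfard, J. Lavaei and A. Atamtürk. Penalized semidefinite programming for quadratically-constrained quadratic optimization. arXiv:2004.14328, 2020.

I. Molybog, R. Madani and J. Lavaei. Conic optimization for quadratic regression under sparse noise. *Journal of Machine Learning Research*, 21, 2020.

P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

M. Stojnic. Upper-bounding $\ell_1$-optimization sectional thresholds. arXiv:1306.3778, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). *IEEE Transactions on Information Theory*, 57, 2011.
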